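# The Parallel Time of Learning Monomials with Classification Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vitter and Lin showed that monomials, disjunctions, $k$-CNF, and $k$-DNF can be learned from correctly labeled examples in constant time on a CRCW PRAM. We determine how far this result extends when each label is flipped independently with probability $\eta$. Suppose there are $n$ boolean variables, $k$ is fixed, $0<\eta\le 1/3$, and the permitted error satisfies $n^{-O(1)}\le\epsilon\le 1/2-1/\log n$. With polynomially many processors and sample points, the time needed to learn under an arbitrary distribution and then classify one new point is
$$\Theta\left(1+\frac{\log n}{\log(\log n+\epsilon/\eta)}\right).$$
In this range, constant time is possible exactly when $\eta\le\epsilon/n^{\Omega(1)}$, and every fixed positive noise rate forces time $\Theta(\log n/\log\log n)$. The lower bound uses no complexity assumption and holds for every representation of hypotheses and every instruction set. It rests on a switching lemma for restrictions that are correlated along both the rows and the columns of the sample.

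## 1. Introduction

We would like a learning algorithm to be fast, and we would like it to survive mislabeled examples. This paper asks whether the fastest parallel algorithms can do both.

Consider learning a disjunction of some of $n$ boolean variables. If the labels are correct, we discard every variable that equals 1 in some negative example, which takes one concurrent write. A single mislabeled positive example defeats this rule. The standard repair [Angluin and Laird 1988], [Kearns 1998] compares frequencies that may differ by only about $\epsilon/n$, and such accurate counting is impossible in constant time with polynomially many processors. It is not clear, however, that accurate counting is needed. If one label in a hundred is flipped, each label is still strong evidence, and approximate counting does take only constant time.

Vitter and Lin [1992] introduced a parallel version of the learning model of Valiant [1984]. Their Theorem 3.1 gives constant-time algorithms for monomials, disjunctions, $k$-CNF, and $k$-DNF. In their concluding section they report that most known noise-tolerant algorithms can also be parallelized. Bshouty, Goldman, and Mathias [1995] later gave noise-tolerant parallel algorithms for geometric classes.

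The negative results of Vitter and Lin concern other classes and depend on the representation that the learner must output. Lower bounds for detecting a slightly biased coin (see [Shaltiel and Viola 2010]) apply to noisy labels when $\eta$ is very close to $1/2$. We know of no earlier superconstant lower bound for learning monomials with polynomially many processors at a noise rate bounded away from $1/2$.

Our main result is such a bound, and it is tight. With polynomial resources, any fixed positive noise rate raises the time from $O(1)$ to $\Omega(\log n/\log\log n)$, even if the algorithm need only predict one label with accuracy 51%. The hard distribution has several layers of positive examples, which we call *decoys*. The mislabeled decoys of each layer hide the sparser layers beneath it, and we prove that one step of a PRAM uncovers at most one layer.

Section 2 defines the model. In Section 3 we give an algorithm that reaches error $O(\eta n^{1/r})$ in time $O(r)$. The lower bound appears in Section 4, and the switching lemma that it needs is proved in Section 5. Section 6 combines the bounds, and Section 7 lists open questions.

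## 2. The Noisy Parallel Learning Model

Logarithms are to the base 2, and $[n]=\{1,\ldots,n\}$. We identify a point $x\in\{0,1\}^n$ with the set of its nonzero coordinates. The *monotone disjunction* $c_S$, for $S\subseteq[n]$, is 1 on $x$ if $x\cap S\ne\emptyset$. The *error* of a hypothesis $h$, for a target $c$ and a distribution $D$, is $\Pr_{x\sim D}\{h(x)\ne c(x)\}$.

**Definition 2.1** [Angluin and Laird 1988]. A *sample with noise rate $\eta$* consists of points drawn independently from $D$. Each point is labeled "+" or "−" according to $c$, and each label is then flipped independently with probability $\eta$.

**Definition 2.2.** A *predictor* is a randomized PRAM that receives a noisy sample and an unlabeled *test point*, and leaves a bit in a designated cell. Once the sample and the random choices are fixed, this bit is a function $h$ of the test point, which we call the hypothesis. The predictor *achieves error $\epsilon$* for a class if, for every target in the class and every $D$, the error of $h$ is at most $\epsilon$ with probability at least $9/10$. Its program may depend on $n$, $\epsilon$, and $\eta$.

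We thus charge both for finding a hypothesis and for evaluating it once. Some such charge is necessary when representations are unrestricted, since a learner could otherwise return the sample and postpone all its work. Monomials, disjunctions, $k$-CNF, and $k$-DNF can be evaluated in constant time, so our lower bounds apply to proper learning of these classes as well.

Our algorithms run on the randomized priority CRCW PRAM with words of logarithmic length. A processor can draw a uniform integer from a range of polynomial size. Our lower bound holds for the following stronger machine of Beame and Håstad [1989], which includes the arithmetic PRAM used by Vitter and Lin.

**Definition 2.3.** An *ideal PRAM* has arbitrarily many cells of unlimited capacity. In one step each processor reads a cell, performs an arbitrary private computation, and may write to a cell. The lowest-numbered processor wins a write conflict. An input of $N$ bits is stored in a fixed layout with at most $\log N$ bits per cell. All random choices are made in advance.

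## 3. Noise-Tolerant Algorithms

In this section the target is a monotone disjunction $c_S$. We use two known facts about counting.

**Lemma 3.1.** *Let $A$ be the number of ones among $M$ given bits. A CRCW PRAM with $M^{O(1)}$ processors can compute*

1. *a number $\hat A$ with $A\le\hat A\le 2A$ in constant time* [Ajtai 1993];
2. *the number $A$ in time $O(\log M/\log\log M)$* [Cole and Vishkin 1989].

The first algorithm counts only approximately. Each sample point votes on just one of its surviving variables, so points with many ones cannot outvote points with few.

**Algorithm** *Peel*

*Input:* A bound $0<\eta<1/2$ on the noise rate, a confidence parameter $\delta$, and $r$ batches of $M=\lceil 4nL/\eta\rceil$ noisy sample points, where $L=\lceil\log(4nr/\delta)\rceil$.

*Output:* The disjunction $c_V$.

```
V ← [n];
for j ← 1 to r do
  begin
    for each point x of batch j in parallel do
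      draw n independent uniform indices from [n], and
      assign x to the first one that lies in x ∩ V, if any;
    for each i in V in parallel do
      begin
        { A_i points are assigned to i, and B_i of them are labeled "−". }
        compute estimates A'_i and B'_i by Lemma 3.1(1);
        if B'_i > 8ηA'_i + 6L then delete i from V
      end
  end
```

**Theorem 3.1.** *Algorithm Peel runs in time $O(r)$, using a number of processors polynomial in its input length. If the noise rate is at most $\eta$, then with probability at least $1-\delta$ its output has error at most $300\,\eta\,n^{1/r}$.*

*Proof.* The first suitable index is found by a priority write, so each round takes constant time.

Let $V_j$ be the value of $V$ after round $j$, with $V_0=[n]$. Fix $V_{j-1}$, and consider a fresh sample point. Let $a_i$ be the probability that it is assigned to $i$. Let $b_i$ be the probability that it is assigned to $i$ and labeled "−", and let $g_i$ be the probability that it is assigned to $i$ and is truly negative. Then $\sum_i a_i\le1$ and $g_i\le 2b_i$. For $i\in S$ we also have $b_i\le\eta a_i$.

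A binomial variable $X$ with mean $\mu$ satisfies $E(2^X)\le2^{2\mu}$ and $E(2^{-X})\le2^{-\mu/2}$. By Markov's inequality,
$$\mu/2-L\le X\le2\mu+L$$
except with probability $2^{1-L}$. With probability at least $1-\delta$ these bounds hold for every $A_i$ and $B_i$ in every round. We assume that they do.

No $i\in S$ is deleted, because
$$B'_i\le4\eta Ma_i+2L\le8\eta(A_i+L)+2L\le8\eta A'_i+6L.$$
Any $i$ that survives the round satisfies
$$Mb_i/2-L\le B'_i\le16\eta A_i+6L\le32\eta Ma_i+14L,$$
and so $g_i\le128\eta a_i+60L/M$. Hence $\sum_{i\in V_j}g_i\le143\eta$.

Put $R_j(x)=|x\cap V_j|/|x\cap V_{j-1}|$, with $0/0=0$. If $|x\cap V_{j-1}|=u\ge1$, then $x$ is assigned to each element of $x\cap V_{j-1}$ with probability $(1-(1-u/n)^n)/u\ge1/(2u)$. Therefore
$$E_x\big((1-c_S(x))R_j(x)\big)\le2\sum_{i\in V_j}g_i\le300\eta. \tag{1}$$

Since $S\subseteq V_r$, the output errs only on negative points that meet $V_r$. For such a point we have $\prod_jR_j(x)\ge1/n$, and the inequality of arithmetic and geometric means gives $\sum_jR_j(x)\ge rn^{-1/r}$. Summing (1) over $j$ completes the proof. ∎

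For larger noise rates we use the standard frequency test mentioned in Section 1.

**Theorem 3.2.** *For a known noise rate $\eta\le1/3$ and $\epsilon\ge n^{-O(1)}$, monotone disjunctions can be properly learned to error $\epsilon$ in time $O(\log n/\log\log n)$, with polynomially many processors and sample points.*

*Proof.* Let $Z$ indicate that the observed label is "−". Then
$$E\big(x_i(Z-\eta)\big)=(1-2\eta)\Pr\{x_i=1,\ c_S(x)=0\}.$$
By Hoeffding's inequality, $O((n/\epsilon)^2\log n)$ points suffice to estimate all these means to within $\epsilon/(6n)$ with probability $9/10$. We compute the estimates by Lemma 3.1(2) and keep the variables whose estimates are at most $\epsilon/(6n)$. Every variable of $S$ is kept, and each kept variable contributes at most $\epsilon/n$ to the error. ∎

## 4. The Lower Bound

We now state our main result.

**Theorem 4.1.** *Let $0<\epsilon,\eta<1/2$ and $\zeta=1-2\epsilon$. Consider a predictor that runs for $T\ge1$ steps on an ideal PRAM. Let $P$ be an upper bound on its number of processors, its input length, $1/\epsilon$, and $1/\zeta$, and put*
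$$K=\frac{10^4\,(1+\epsilon/\eta)\log P}{\zeta}.$$
*If $n\ge K^{8T+2}$, then there are a monotone disjunction and a distribution on $\{0,1\}^n$ for which, at noise rate $\eta$, the hypothesis has error greater than $\epsilon$ with probability at least $0.99$.*

We regard the sample points and the test point as the rows of a matrix. Following Beame and Håstad [1989], we simplify the machine one step at a time by fixing entries at random. As in [Rossman, Servedio, and Tan 2015], the successive restrictions must together generate the hard distribution.

The difficulty is that the true negative rows must be zero in all the target columns, and these rows may make up almost half of the matrix. We therefore cannot place ones independently throughout the matrix. Our restrictions confine them to randomly chosen rows and columns.

**Definition 4.1.** Let $K\ge4$, and put $p=K^{-3}$, $\alpha=K^{-1}$, and $\gamma=K^{-4}$. Let $E$ be a set of entries of a matrix, and for each row $a$ let $1/K\le\beta_a\le1$. A *row-column restriction* $\rho:E\to\{0,1,*\}$ is generated by the following independent choices.

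1. Each column is *retained* with probability $1/K$.
2. Each row $a$ is made a *decoy* with probability $\beta_a$.
3. Each entry is *marked* with probability $p$.

Each marked entry $e$ then independently receives a *symbol* $Y_e$. In a decoy row the symbol is $*$, 1, or 0 with probabilities $\gamma$, $\alpha$, and $1-\alpha-\gamma$. In any other row it is $*$ with probability $\gamma$ and 0 otherwise. We write $Y_e=\bot$ for an unmarked entry, and set
$$\rho(e)=\begin{cases}0&\text{if $e$ is unmarked;}\\ 1&\text{if $e$ is marked and its column is not retained;}\\ Y_e&\text{if $e$ is marked and its column is retained.}\end{cases}$$
The entries with $\rho(e)=*$ are *free*.

A *decision list of width $W$* is a sequence of terms, each a conjunction of at most $W$ literals on distinct variables, such that every input satisfies some term. Each term carries an arbitrary output value, and the list returns the value of the first satisfied term. We shall prove the following theorem in Section 5.

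**Theorem 4.2.** *Let $s,W\ge1$ be integers, and let $K\ge\max\{36W,\,3(s+W)\}$. Let $f$ be a decision list of width $W$ on the variables $E$, and let $\rho$ be a row-column restriction. The probability that $f|_\rho$ has no decision tree of depth less than $s$ is at most $2(18W/K)^s$.*

*Proof of Theorem 4.1.* The hypotheses imply $P\ge n\ge10^{40}$ and $T\le\log P$. Put
$$s=\lceil2\log P\rceil,\qquad \pi=\epsilon(1+\zeta/2),\qquad \beta=\frac{1-2\pi}{T}.$$
Then $K\ge2304s$, $\ \epsilon\le\pi\le3\epsilon/2$, and $\beta\ge\zeta/(2T)$.

We choose a random chain $[n]=I_0\supseteq I_1\supseteq\cdots\supseteq I_T$, keeping each element of $I_{j-1}$ in $I_j$ independently with probability $1/K$. The target is $c_S$, where $S=I_T$.

The chain also determines the distribution $D$. A point first receives a *type*. Each of the types $1,\ldots,T$ has probability $\beta$, and each of two further types $\oplus$ and $\ominus$ has probability $\pi$. Given the type, the coordinates are independent, with the following probabilities of being 1:

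| Type of $x$ | Position of $i$ | $\Pr\{x_i=1\}$ |
|---|---|---|
| $j,\ldots,T,\oplus,\ominus$ | $I_{j-1}\setminus I_j$ | $K^{4-7j}$ |
| $j$ | $I_j$ | $K^{3-7j}$ |
| $\oplus$ | $S$ | $K^{-1-7T}$ |
| $\ominus$ | $S$ | $0$ |

The *nominal label* of a point is "−" for type $\ominus$ and "+" for every other type. Points of type $\ominus$ are always negative. For a point of any other type, the probability over the chain and the point that it misses $S$ is at most
$$(1-K^{-8T-1})^n\le e^{-K}. \tag{2}$$
Thus all nominal labels in the sample are correct except with probability $Pe^{-K}$. Until the end of the proof we apply the noise to the nominal labels.

We generate the matrix in stages. First we draw the machine's random choices, the types of the rows, and the noisy labels of the sample rows. We reveal the random choices and the labels but not the types. All matrix entries are initially free. Stage $j$, for $1\le j\le T$, is as follows.

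1. Reveal $I_j$ and the set of rows of type $j$.
2. Draw and reveal marks and symbols for the free entries, and restrict them as in Definition 4.1. The retained columns are $I_j$, and the decoys are the rows of type $j$.
3. Set to 0 every entry that is still free in a row of type $j$.

After stage $T$, the free entries in rows of type $\ominus$ are set to 0. Those in rows of type $\oplus$ are set independently to 1 with probability $1/K$ and to 0 otherwise.

A free entry in a retained column and a nondecoy row survives a stage with probability $p\gamma=K^{-7}$. The three nonzero probabilities in the table are $(p\gamma)^{j-1}p$, $(p\gamma)^{j-1}p\alpha$, and $(p\gamma)^T/K$. Hence, given the chain, this process produces independent rows with distribution $D$.

We need three lemmas about the process. The first is the only place where we use the presence of noise.

**Lemma 4.1.** *Conditioned on everything revealed before stage $j$, steps 1 and 2 of stage $j$ apply a row-column restriction to the free entries.*

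*Proof.* The free entries lie in the columns $I_{j-1}$ and in rows whose types are not among $1,\ldots,j-1$. The columns are retained independently, as required. The symbols drawn so far in these rows have the same distribution for all the remaining types. So the types of these rows are conditionally independent, and each is conditioned only on the row's label, if it has one, and on not being among $1,\ldots,j-1$.

The latter condition can only increase the probability of type $j$. That probability is therefore at least $\beta$ for the test row, and at least $\beta(1-\eta)\ge\beta/2$ for a row labeled "+". For a row labeled "−" it is at least
$$\frac{\beta\eta}{\pi+\eta}\ge\frac{\beta}{2(1+\epsilon/\eta)}\ge\frac{\zeta}{4T(1+\epsilon/\eta)}\ge\frac1K.$$
The last two inequalities also show that $\beta/2\ge1/K$. ∎

**Lemma 4.2.** *With probability at least $1-P^{-5}$, the output of the predictor is computed after stage $T$ by a decision tree of depth at most $s$ in the free entries.*

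*Proof.* We maintain the following invariant: after stage $j$, the state of each processor and the content of each cell at the end of step $j$ are computed by decision trees of depth at most $s$. This holds for $j=0$ by the input convention.

Suppose it holds for $j-1$. Each leaf of a processor's tree determines the cell that the processor reads next. By attaching that cell's tree to the leaf, we get a tree of depth at most $2s$ that determines the processor's new state and what it writes where. The leaves of this tree form a decision list of width $2s$.

At most $P4^s$ cells can be written in this step. For each of them we list the leaves at which some processor writes to it, in order of processor priority, followed by the leaves of the cell's old tree. This is a decision list of width $2s$ for the new content. All other cells keep their old trees.

By Lemma 4.1 we may apply Theorem 4.2 to these lists with $W=2s$. Since $18W/K\le1/64$, the probability that some list fails to reduce to depth $s$ is at most
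$$(P+P4^s)\cdot2\cdot64^{-s}\le4P\cdot16^{-s}\le4P^{-7}.$$
Step 3 only fixes more variables and so preserves the invariant. The total failure probability is at most $4TP^{-7}\le P^{-5}$. ∎

Let $G$ be the event that the test row has type $\oplus$ or $\ominus$. It is determined by the end of stage $T$, and it is independent of the chain, the sample, and the machine's random choices. When $G$ occurs, we complete the test row in both ways, obtaining points $x^\oplus$ and $x^\ominus$.

**Lemma 4.3.** *We have*
$$\Pr\{h(x^\oplus)\ne h(x^\ominus)\ \text{ or }\ c_S(x^\oplus)=0\mid G\}\le\zeta/1000.$$

*Proof.* Since $\Pr(G)=2\pi\ge1/P$, the conclusion of Lemma 4.2 fails with conditional probability at most $P^{-4}$. Suppose that it holds, and complete the sample rows. On the test point $x^\ominus$, the tree reads at most $s$ free entries of the test row, all of them 0. These entries are also 0 in $x^\oplus$ except with probability $s/K$, and in that case the tree gives the same answer on both points. By (2), the probability in the lemma is at most $P^{-4}+s/K+e^{-K}\le\zeta/1000$. ∎

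*Continuation of the Proof of Theorem 4.1.* Let $\Delta$ be the probability of the event in Lemma 4.3, conditioned on $G$ and also on the chain, the labeled sample, and the machine's random choices. This conditioning fixes $h$, and it leaves $x^\oplus$ and $x^\ominus$ distributed as points of their respective types. Outside the event, $h$ misclassifies one of the two points. Each of the two types has weight $\pi$, so the error of $h$ is at least $\pi(1-\Delta)$.

By Lemma 4.3 and Markov's inequality, $\Delta\le\zeta/3$ with probability at least $0.997$. The error is then at least
$$\epsilon(1+\zeta/2)(1-\zeta/3)>\epsilon.$$
Replacing the nominal labels by the true ones changes the probability by at most $Pe^{-K}<0.001$. Thus the error exceeds $\epsilon$ with probability at least $0.99$ for a random chain, and hence for some fixed chain. ∎

## 5. A Switching Lemma for Rows and Columns

In this section we prove Theorem 4.2. We adapt the encoding proof that Razborov [1995] gave for the switching lemma of Håstad [1986]; see also [Beame 1994]. That proof turns a bad restriction into a much more likely one by fixing a few free variables. Here a free entry cannot simply be changed to 1, because its row would have to become a decoy, and a decoy row looks very different from other rows. We get around this by examining the symbols in only a few columns, where the two kinds of rows are hard to tell apart. Each column that we examine must have been retained, which is itself unlikely.

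*Proof of Theorem 4.2.* Fix the array $Y$ and the retained columns, and let $x$ be an assignment that extends $\rho$. We evaluate $f(x)$ by a procedure that maintains a set of *opened* columns and a set of *recorded* values, both initially empty. An entry is *known* in any of three cases:

- it is unmarked, and so has value 0;
- its value has been recorded;
- it lies in an opened column and has symbol 0 or 1, which is then its value.

Only retained columns will be opened, and all known values will agree with $x$.

In each round, let $\tau$ be the first term that the known values do not falsify. The variables of $\tau$ that are not known are *pending*; they are all marked. The *items* of the round are:

- **(a)** the retained, unopened columns that contain a pending variable;
- **(b)** the pending variables in unopened columns that are negated in $\tau$;
- **(c)** the pending variables in opened columns, which necessarily have symbol $*$.

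If there are no items, then every pending variable is unnegated, is marked, and lies in a column that is not retained. All of them equal 1, so $\tau$ is the first satisfied term, and we return its value.

Otherwise we open the columns in (a) and record $x_e$ for the entries $e$ in (b) and (c). We also record the value 1 for each unnegated variable of $\tau$ whose column is still unopened. This is correct: such a variable either has already been recorded as 1, or is pending in a column that is not retained.

No item can occur twice, so the procedure terminates. It consults $x$ only at items of kinds (b) and (c). Thus, if $f|_\rho$ has no tree of depth less than $s$, then some $x$ produces at least $s$ items. We stop that run at the end of the first round in which the number $t$ of items is at least $s$, and we call the stopped run a *witness*. Its final set $J$ of opened columns satisfies $|J|\le s+W\le K/3$.

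The *code* of a witness lists its items round by round, giving for each one:

- the position in $\tau$ of a variable that identifies it;
- a bit that tells whether it is the last item of its round;
- its kind, together with $x_e$ and $Y_e$ for kind (b), or $x_e$ for kind (c).

The last field has $1+6+2=9$ possible values. Hence there are at most $(18W)^t$ codes with $t$ items.

The *$J$-view* of an array specifies which entries are marked and gives the symbols in the columns of $J$. Let $\mu_J(v)$ be the probability that the $J$-view of $Y$ is $v$. For a witness whose array has $J$-view $v$, we define a modified view $v'$ as follows. Each item of kind (b) becomes unmarked. Each item of kind (c) receives the symbol, 0 or 1, that satisfies its literal in the term of its round.

**Lemma 5.1.** *For a witness with $t$ items, $K^{-|J|}\mu_J(v)\le K^{-t}\mu_J(v')$.*

*Proof.* We can write
$$\mu_J(v)=\prod_e\omega_e\prod_a\phi_a.$$
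Here $\omega_e$ is the probability, in a decoy row, of what the view shows at $e$. It equals $1-p$ for an unmarked entry and $p$ for a marked entry outside $J$. For the symbols $*$, 1, and 0 inside $J$, it equals $p\gamma$, $p\alpha$, and $p(1-\alpha-\gamma)$. The row factor is $\phi_a=\beta_a$ if the view shows a symbol 1 in row $a$. Otherwise it is
$$\phi_a=\beta_a+(1-\beta_a)\left(\frac{1-\gamma}{1-\alpha-\gamma}\right)^{u_a},$$
where $u_a\le|J|$ is the number of symbols 0 shown in that row. For every $J$-view we therefore have
$$1/K\le\phi_a\le(1+2/K)^{K/3}<2.$$

Unmarking an entry multiplies its factor $\omega_e$ by at least $(1-p)/p\ge K^3/2$. Replacing a $*$ by 0 or 1 multiplies it by at least $\alpha/\gamma=K^3$. Either change divides one row factor by at most $2K$. So each of the $t-|J|$ changes multiplies the probability by at least $K^2/4\ge K$. ∎

**Lemma 5.2.** *The pair $(J,v)$ of a witness can be recovered from its code together with any array $Y'$ whose $J$-view is $v'$.*

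*Proof.* We replay the run. Suppose we have the opened columns and the recorded values at the start of some round. Define an assignment $z$ as follows. Recorded entries take their recorded values. Any other entry in an opened column is 1 if and only if its symbol in $Y'$ is 1. Each remaining entry is 1 if and only if it is marked in $Y'$. We claim that the term $\tau$ of this round is the first term satisfied by $z$.

A known entry that has not been recorded was not an item in an earlier round, and it cannot become one now or later. It is therefore the same in $v$ and $v'$. It follows that $z$ agrees with all known values. Hence $z$ falsifies the terms before $\tau$ and satisfies the literals of $\tau$ whose variables are known.

The pending variables of kinds (b) and (c) satisfy their literals by the definition of $v'$. Any other pending variable is unnegated and lies in an unopened column. At the end of this round either its column is opened or its value is recorded, so it is never an item of kind (b). It is thus still marked in $Y'$, and $z$ gives it the value 1. This proves the claim.

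Having found $\tau$, we read the items of the round from the code, and we update the opened columns and recorded values exactly as the procedure does. When the code is exhausted we know $J$, and hence $v'$. We also know the modified entries and their original symbols, which gives $v$. ∎

*Continuation of the Proof of Theorem 4.2.* Fix a code with $t$ items. For each pair $(J,v)$ that arises from a witness with this code, choose one such witness and let $v'$ be its modified view. By Lemma 5.2, the events "the $J$-view of $Y$ is $v'$" are disjoint for distinct pairs. Hence $\sum_{(J,v)}\mu_J(v')\le1$.

A witness with pair $(J,v)$ can occur only if the columns of $J$ are retained and the $J$-view of $Y$ is $v$. The retained columns are independent of $Y$, so this has probability $K^{-|J|}\mu_J(v)$. By Lemma 5.1, the probability that there is a witness with the given code is at most $K^{-t}$. Summing over all codes gives
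$$\sum_{t\ge s}(18W/K)^t\le2(18W/K)^s. \qquad ∎$$

## 6. Tight Bounds

We can now determine the effect of noise on the boolean classes in Theorem 3.1 of [Vitter and Lin 1992].

**Theorem 6.1.** *Fix constants $k,d\ge1$. Let $0<\eta\le1/3$ and $n^{-d}\le\epsilon\le1/2-1/\log n$. For each of the classes of monomials, disjunctions, $k$-CNF, and $k$-DNF on $n$ boolean variables, the time needed to achieve error $\epsilon$ at noise rate $\eta$, with polynomially many processors and sample points, is*
$$\Theta\left(1+\frac{\log n}{\log(\log n+\epsilon/\eta)}\right).$$
*The upper bound is attained by proper learning algorithms, and the lower bound holds for all predictors on the ideal PRAM.*

*Proof.* Each class contains either the monotone disjunctions or their complements, and complementing the labels preserves the noise. So Theorem 4.1 applies with $P=n^{O(1)}$ and gives $8T+2>\log n/\log K$. Here $\log K=O(\log(\log n+\epsilon/\eta))$. Together with $T\ge1$, this proves the lower bound.

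Each concept in these classes, or its complement, is a monotone disjunction of $n'=O(n^k)$ literals or terms that can be evaluated in constant time. It thus suffices to learn monotone disjunctions of $n'$ variables. If $\epsilon/\eta<\log n$, we use Theorem 3.2. Otherwise we put $R=\min\{\epsilon/\eta,n\}$ and run *Peel* with noise bound $\epsilon/R$, with $\delta=1/10$, and with
$$r=\left\lceil\frac{\log n'}{\log(R/300)}\right\rceil.$$
For large $n$ we have $r=O(1+\log n/\log(\epsilon/\eta))$. The sample size is polynomial, and the error is at most $\epsilon$ by Theorem 3.1. ∎

Solving the inequality $n<K^{8T+2}$ for $P$ shows that quasipolynomial resources do not restore constant time.

**Corollary 6.1.** *Fix $0<\epsilon,\eta<1/2$ and $T\ge1$. If a predictor achieves error $\epsilon$ for monomials at noise rate $\eta$ in $T$ steps, then its number of processors or its sample size is $2^{\Omega(n^{1/(8T+2)})}$.*

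## 7. Conclusions

Constant-time learning of the basic boolean classes with polynomial resources tolerates a classification noise rate polynomially smaller than the desired error, and no more. At any fixed noise rate up to $1/3$, the direct parallel implementation of the standard frequency test is optimal in time up to a constant factor. In particular, no general method for making learning algorithms noise-tolerant can preserve both constant time and polynomial resources.

Several questions remain. Our hard distribution depends on the target, and we have not determined the time needed when the distribution is known to the learner. We have made no attempt to minimize the number of processors used by *Peel*, or to match the constant factors in the upper and lower bounds. It would also be interesting to know which classes that are learnable in constant time remain so at a fixed noise rate.

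## References

M. Ajtai [1993]. "Approximate Counting with Uniform Constant-Depth Circuits," *Advances in Computational Complexity Theory*, DIMACS Series **13**, American Mathematical Society, 1–20.

D. Angluin and P. Laird [1988]. "Learning from Noisy Examples," *Machine Learning*, **2** (4), 343–370.

P. Beame [1994]. "A Switching Lemma Primer," Technical Report, University of Washington.

P. Beame and J. Håstad [1989]. "Optimal Bounds for Decision Problems on the CRCW PRAM," *Journal of the ACM*, **36** (3), 643–670.

N. H. Bshouty, S. A. Goldman, and H. D. Mathias [1995]. "Noise-Tolerant Parallel Learning of Geometric Concepts," *Proceedings of the 8th Annual Conference on Computational Learning Theory*.

R. Cole and U. Vishkin [1989]. "Faster Optimal Parallel Prefix Sums and List Ranking," *Information and Computation*, **81** (3), 334–352.

J. Håstad [1986]. "Almost Optimal Lower Bounds for Small Depth Circuits," *Proceedings of the 18th Annual ACM Symposium on Theory of Computing*, 6–20.

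M. Kearns [1998]. "Efficient Noise-Tolerant Learning from Statistical Queries," *Journal of the ACM*, **45** (6), 983–1006.

A. A. Razborov [1995]. "Bounded Arithmetic and Lower Bounds in Boolean Complexity," *Feasible Mathematics II*, Birkhäuser, 344–386.

B. Rossman, R. A. Servedio, and L.-Y. Tan [2015]. "An Average-Case Depth Hierarchy Theorem for Boolean Circuits," *Proceedings of the 56th Annual Symposium on Foundations of Computer Science*; arXiv:1504.03398.

R. Shaltiel and E. Viola [2010]. "Hardness Amplification Proofs Require Majority," *SIAM Journal on Computing*, **39** (7), 3122–3154.

L. G. Valiant [1984]. "A Theory of the Learnable," *Communications of the ACM*, **27** (11), 1134–1142.

J. S. Vitter and J.-H. Lin [1992]. "Learning in Parallel," *Information and Computation*, **96** (2), 179–202.
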